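# Selection laws of the standard sparse CCA model for grouped variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard sparse canonical correlation analysis (SCCA) is believed to pick a few variables at random from each relevant group of correlated variables. We determine how many it picks and with what distribution. The results concern the global maximizer of the nonconvex problem on high-dimensional Gaussian data, under a nondegeneracy condition that can be checked on the fitted model. If all correlations in a group are at least $1-\delta$, the number of selected members beyond the first has a Poisson-type tail with parameter $O(\sqrt{n\delta\log(npq)})$. This needs no latent factor model, sparsity assumption or restricted eigenvalue condition. If the members are highly correlated and their differences are weakly correlated with the other variables, we obtain the full law of the weights. In total variation, and conditionally on the rest of the fit, they are the coordinates of a Gaussian vector projected onto an explicit simplex. The number selected grows like $\sqrt{n\delta}$, up to a logarithm, in an equicorrelated group, but only like $\log(n\delta)$ when correlation decays linearly with distance.

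## I. Introduction

Canonical correlation analysis [1] relates two data sets $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf Y\in\mathbb R^{n\times q}$ through their most correlated linear combinations. In high dimensions, L1 constraints are added to select variables. The standard SCCA model keeps the sample covariance matrices in its L2 constraints [2]. The simplified model replaces them by identity matrices [3].

Liu, Long and Shen [4] compared the two models on grouped variables. They proved a grouping inequality for the simplified model, and concluded that the standard model instead selects a few representatives of each group at random. Their analysis of the standard model covers only identical columns, where any split of the weight is optimal. It does not say how many distinct variables are selected, or in what sense the choice is random.

The same behavior is commonly attributed to the lasso [5]. Faletto and Bien [6] proved a version of it for the first two steps of the lasso path, with two noisy copies of a factor and one further variable. Slawski and Hein [7] derived the law of the support size of nonnegative least squares for an equicorrelated design. Minimax theory for SCCA [8] and Gaussian sequence approximations of the lasso [9] assume well-conditioned covariances, which excludes nearly collinear groups. SCCA has the further difficulty of being nonconvex: the response to which a group is fitted is itself chosen from the data.

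This paper makes three contributions.

- We bound the number of selected members for a general Gaussian covariance (Theorem III.5). One member is selected when $n\delta\log(npq)\to0$. Selecting a whole large group of size $m$ requires $n\gtrsim m^2/(\delta\log(npq))$.
- We identify the joint law of the selected set and its weights in total variation (Theorem III.6). The correlation pattern inside the group is not prescribed.
- We evaluate this law for two patterns, with exact constants (Corollary IV.2). The first attains the order of the general bound. The second shows that the pattern can change the answer from a square root to a logarithm.

The main tool is a Kac–Rice inequality for the maximizer. Kac–Rice formulas over the faces of a constraint set were used for selective inference in [10]. Bounding a Jacobian by semiconvexity is the idea behind Jensen's lemma [11]. We apply these ideas only to the split of weight inside the group, after maximizing over everything else. In the setting of Theorem III.6 the resulting upper bound has total mass at most $1+o(1)$, which forces it to be nearly exact.

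*Notation:* Boldface denotes vectors in $\mathbb R^n$ and data matrices. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The standard Gaussian density in any dimension is $\varphi$, and $\Phi$ is the normal distribution function. We put $\Lambda=\sqrt{\log(npq)}$ and assume $n\ge2$ and $\Lambda^2\le n$. Constants $C$ may change between occurrences and depend only on the parameters $c_1,c_2,\kappa$ introduced below.

## II. Sparse CCA model

The standard SCCA model is

$$
\underset{u,v}{\text{maximize}}\ \ u^{\rm T}\mathbf X^{\rm T}\mathbf Yv
\quad\text{subject to}\quad
\|\mathbf Xu\|\le1,\ \|u\|_1\le c_1,\ \|\mathbf Yv\|\le1,\ \|v\|_1\le c_2 .
\tag{1}
$$

The rows of $\sqrt n\,[\mathbf X\ \mathbf Y]$ are independent copies of $(x,y)\sim N(0,\Sigma)$, where $\Sigma$ is positive definite with diagonal entries at most one. Centering $n+1$ observations gives this model after a rotation. We study a group of $X$ variables; the case of $Y$ is symmetric.

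### A. Geometry of a group

Fix $G\subset\{1,\dots,p\}$ with $|G|=m\ge2$. Let $o$ collect all other variables of $x$ and $y$, with data matrix $\mathbf O$. A *contrast* is a combination of the group's variables whose coefficients sum to zero. Choose a basis $\zeta$ of the contrasts with $\operatorname{Cov}(\zeta\mid o)=I_{m-1}$. There is a unique combination $z$, with coefficients summing to one, such that $\operatorname{Cov}(z,\zeta\mid o)=0$. Then

$$x_j=z+\langle e_j,\zeta\rangle,\qquad j\in G,$$

for affinely independent points $e_j\in\mathbb R^{m-1}$. The *shape* of the group is the simplex $\mathcal C=\operatorname{conv}\{e_j\}$. Define

$$
\varepsilon=\operatorname{diam}\mathcal C,\quad R=\max_j\|e_j\|,\quad \nu^2=\operatorname{Var}(z\mid o),\quad \Omega=\operatorname{Cov}(\mathbb E[\zeta\mid o]),\quad \tau^2=\operatorname{tr}\Omega .
$$

We have $\nu^2+R^2\le1$ and $\|e_i-e_j\|^2=\operatorname{Var}(x_i-x_j\mid o)$. In particular, $\varepsilon^2\le2\delta$ if the members have unit variance and correlations at least $1-\delta$.

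Throughout, we assume for some $\kappa\in(0,1)$ that

$$\nu\ge\kappa,\qquad \|\Omega\|\le1/\kappa. \tag{2}$$

This is a weak form of low between-group correlation. It holds if $\mathbf 1^{\rm T}\Sigma_{GG}^{-1}\mathbf 1$ is bounded and the largest canonical correlation $\rho_0$ between $x_G$ and $o$ is bounded away from one, since $\operatorname{Cov}(x_G\mid o)\succeq(1-\rho_0^2)\Sigma_{GG}$. It does not restrict the conditioning of $\operatorname{Cov}(o)$.

Write the samples of $z$ and $\zeta$ as $\mathbf z=\bar{\mathbf z}+\mathbf z^\perp$ and $\mathbf Z=\mathbf M+\mathbf Z^\perp$, where $\bar{\mathbf z}$ and $\mathbf M$ are the conditional means given $\mathbf O$. For $\theta\in\mathcal C$, put $\mathbf x_\theta=\mathbf z+\mathbf Z\theta$.

### B. Regular solutions

Let $(\hat u,\hat v)$ be a global maximizer of (1) whose group weights are not all zero and have a common sign. After a sign change, $\hat u_G=s\pi$, with $s>0$ and $\pi$ a probability vector. Put

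$$\hat\theta=\sum_{j\in G}\pi_je_j,\qquad \hat{\mathbf x}=\mathbf x_{\hat\theta},\qquad K=\#\{j\in G:\hat u_j\neq0\}.$$

The point $\hat\theta$ determines $\pi$. It lies in the relative interior of a face of $\mathcal C$ of dimension $K-1$. With $\mathbf x=\hat{\mathbf x}$, $\mathbf a=\mathbf X\hat u$ and $\mathbf b=\mathbf Y\hat v$, define

$$
\mathbf d=c_1\mathbf x-\mathbf a,\quad
\mu=\frac{\langle\mathbf d,\mathbf b\rangle}{\langle\mathbf d,\mathbf a\rangle},\quad
\mathbf r=\mathbf b-\mu\mathbf a,\quad
A=\frac{\sqrt n\,\mu s}{\|\mathbf r\|},\quad
\beta=\frac{\sqrt n\,\mathbf M^{\rm T}\mathbf r}{\|\mathbf r\|}.
\tag{3}
$$

Such a solution is *regular* if

$$\|\mathbf a\|=1,\qquad \|\mathbf x\|<2,\qquad \min\{s,\ \mu,\ \|\mathbf r\|,\ |\langle\mathbf d,\mathbf a\rangle|\}>\kappa. \tag{4}$$

Here $\mu$ is the multiplier of the L2 constraint on $u$. The four lower bounds say that the group is relevant, that this constraint is strongly active, that the fit is imperfect, and that the two constraints on $u$ are not tangent. They imply $\mu\le C$ and $\sqrt n/C\le A\le C\sqrt n$.

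Let $\mathcal R$ be the event that a regular solution exists. Lemma IV.1 gives population conditions under which $\mathbb P(\mathcal R)\to1$.

## III. Within-group selection analysis

We begin with the simplest selection rule, a Gaussian projection. For a face $F$ of $\mathcal C$, let $F^\circ$ be its relative interior and $N_F$ its outer normal cone. Integrals over these sets use Lebesgue measure of the appropriate dimension, and unit mass in dimension zero.

**Lemma III.1.** *Let $\xi\sim N(0,I_{m-1})$, and let $Q_{A,\beta}$ be the law of the Euclidean projection of $(\xi+\beta)/A$ onto $\mathcal C$. On a face of dimension $\ell$, its density is*

$$A^\ell\int_{N_F}\varphi(g-\beta+A\theta)\,dg,\qquad \theta\in F^\circ .$$

*Proof.* The projection equals $\theta\in F^\circ$ exactly when $\xi+\beta=A\theta+g$ with $g\in N_F$. The cone is orthogonal to the face, so this change of variables has Jacobian $A^\ell$. ∎

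To connect this rule with SCCA, fix $\mathbf O$. Replace the group in (1) by one column $\mathbf x\in\mathbb R^n$ with weight $s\ge0$, and let $f(\mathbf x)$ be the optimal value of this *pooled problem*. Fix a Borel choice of maximizer, which exists because the problem is semialgebraic. The quantities in (3) then become functions of $(\mathbf O,\mathbf x)$, and we call $\mathbf x$ regular if (4) holds. For regular $\mathbf x$, set

$$
\mathbf L=\mathbf I-\frac{\mathbf d\mathbf a^{\rm T}}{\langle\mathbf d,\mathbf a\rangle},\qquad
\mathbf P=\mathbf I-\frac{\mathbf r\mathbf r^{\rm T}}{\|\mathbf r\|^2},\qquad
g=\frac{\sqrt n\,\mathbf Z^{\rm T}\mathbf r}{\|\mathbf r\|}.
$$

We write $\hat g$ for the value of $g$ at $\hat{\mathbf x}$.

**Lemma III.2.** *(i) If $\mathbf x$ is regular and $\|\mathbf h\|\le1/C$, then*

$$f(\mathbf x+\mathbf h)\ge f(\mathbf x)+s\langle\mathbf r,\mathbf h\rangle-\tfrac12\mu s^2\|\mathbf L\mathbf h\|^2-C\|\mathbf h\|\big(|\langle\mathbf r,\mathbf h\rangle|+\|\mathbf h\|^2\big).$$

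*(ii) Almost surely on $\mathcal R$, the following hold. The pair $(\hat u,\mathbf Y\hat v)$ is unique up to sign, and $\hat\theta$ maximizes $f(\mathbf x_\theta)$ on $\mathcal C$. The pooled quantities $(s,u_{-G},\mathbf a,\mathbf b)$ at $\mathbf x_\theta$ are continuous at $\hat\theta$, where they equal those of the solution. The column $\mathbf x_\theta$ is regular for $\theta\in\mathcal C$ near $\hat\theta$. If $\hat\theta\in F^\circ$, then $\hat g\in N_F$.*

The proof is in Supplementary Materials A.

Let $p_\theta(\mathbf x)$ be the density of $\mathbf x_\theta$ given $\mathbf O$. Let $q_\theta(g\mid\mathbf x)$ be the density of $g$ given $\mathbf O$ and $\mathbf x_\theta=\mathbf x$. For $\theta\in F^\circ$, let the columns of $J$ be an orthonormal basis of the directions of $F$, and put

$$D_\theta(\mathbf x)=\mathbb E\big[\det\big((\mathbf{LPZ}J)^{\rm T}\mathbf{LPZ}J\big)\ \big|\ \mathbf O,\ \mathbf x_\theta=\mathbf x\big].$$

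An empty determinant equals one.

**Lemma III.3.** *For almost every $\mathbf O$, every face $F$ of dimension $\ell$ and every Borel $\psi\ge0$,*

$$
\mathbb E\big[\psi(\hat{\mathbf x},\hat\theta,\hat g);\,\mathcal R,\ \hat\theta\in F^\circ\,\big|\,\mathbf O\big]
\le\int_{F^\circ}\int_{\mathbf x\text{ regular}}\int_{N_F}\psi\,A^\ell D_\theta(\mathbf x)\,q_\theta(g\mid\mathbf x)\,p_\theta(\mathbf x)\,dg\,d\mathbf x\,d\theta .
\tag{5}
$$

*Proof.* For $\ell=0$, the point $\theta$ is fixed and (5) follows from Lemma III.2(ii). Let $\ell\ge1$ and fix $\mathbf O$. Over regular $\mathbf x$ and $\theta\in F$, the quantities $\mathbf x,A,\mathbf L$ and the conditional mean of $\mathbf Z$ are bounded. The conditional covariance of $g$ is bounded and uniformly nondegenerate. Thus both sides of (5) define finite measures, and it suffices to treat bounded continuous $\psi$.

Fix $\gamma>0$. When $\mathbf x_\theta$ is regular, write $g=Jg'+g''$ with $g'=J^{\rm T}g$, and set

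$$H_\theta=A(\mathbf{LPZ}J)^{\rm T}\mathbf{LPZ}J+\gamma I,\qquad \omega_\theta=s\|\mathbf r\|/\sqrt n .$$

Work on $\mathcal R\cap\{\hat\theta\in F^\circ\}$. These quantities are continuous at $\hat\theta$, where $g'=0$ and $g''=\hat g$. Also $\|(\mathbf I-\mathbf P)\mathbf ZJ\|=\|g'\|/\sqrt n$. Lemma III.2(i) therefore gives, for all $\theta\in F$ near $\hat\theta$ and all small $k\in\mathbb R^\ell$,

$$f(\mathbf x_{\theta+Jk})\ge f(\mathbf x_\theta)+\omega_\theta\big(\langle g',k\rangle-\tfrac12k^{\rm T}H_\theta k\big).$$

The term $\gamma I$ absorbs the remainders.

Apply this first from $\hat\theta$ to $\theta=\hat\theta+Jk$, and then from $\theta$ with step $H_\theta^{-1}g'$. Both steps stay in $F$ when $k$ is small. Since $\hat\theta$ is a maximizer,

$$\omega_\theta\,g'^{\rm T}H_\theta^{-1}g'\le\omega_{\hat\theta}\,k^{\rm T}H_{\hat\theta}k. \tag{6}$$

Let $E_\varrho$ be the set of $\theta\in F^\circ$ for which $\mathbf x_\theta$ is regular and

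$$g'^{\rm T}H_\theta^{-1}g'\le\varrho^2,\qquad \|g'\|\le\gamma,\qquad \operatorname{dist}(g'',N_F)\le\gamma .$$

Let $V_\ell$ be the volume of the unit ball in $\mathbb R^\ell$. By (6), as $\varrho\to0$, the set $E_\varrho$ contains a shrinking ellipsoid about $\hat\theta$ of volume $(1-o(1))V_\ell\varrho^\ell/\sqrt{\det H_{\hat\theta}}$. Hence

$$\psi(\hat{\mathbf x},\hat\theta,\hat g)\le\liminf_{\varrho\to0}\frac1{V_\ell\varrho^\ell}\int_{E_\varrho}\psi(\mathbf x_\theta,\theta,g'')\sqrt{\det H_\theta}\,d\theta .$$

Take expectations, using Fatou's lemma and Fubini's theorem. Given $\mathbf O$ and $\mathbf x_\theta$, the vector $\mathbf r$ is fixed, and the rows of $\mathbf Z$ are independent Gaussians with a common covariance. So $g$ is conditionally independent of $\mathbf{PZ}$, and hence of $H_\theta$.

The integral in $g'$ is over a subset of an ellipsoid of volume $V_\ell\varrho^\ell\sqrt{\det H_\theta}$. The left side of (5) is therefore at most

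$$\int_{F^\circ}\!\int_{\mathbf x\text{ regular}}\!\mathbb E[\det H_\theta\mid\mathbf O,\mathbf x]\,p_\theta(\mathbf x)\!\int_{\operatorname{dist}(g'',N_F)\le\gamma}\!\psi(\mathbf x,\theta,g'')\sup_{\|g'\|\le\gamma}q_\theta(Jg'+g''\mid\mathbf x)\,dg''\,d\mathbf x\,d\theta .$$

Dominated convergence as $\gamma\to0$ gives (5). ∎

We next estimate the factors in (5). For regular $\mathbf x$ and $\theta\in\mathcal C$, put

$$\mathbf w=\mathbf x-\bar{\mathbf z}-\mathbf M\theta,\qquad \sigma_\theta^2=\nu^2+\|\theta\|^2,\qquad B_\theta=-\frac{\sqrt n\,\langle\mathbf w,\mathbf r\rangle}{\sigma_\theta^2\|\mathbf r\|}.$$

**Lemma III.4.** *We have*

$$q_\theta(g\mid\mathbf x)\le(\sigma_\theta/\nu)\,\varphi(g-\beta+B_\theta\theta). \tag{7}$$

*Moreover, there is a Borel set $\mathcal H$ of quadruples $(\mathbf O,\mathbf x,\theta,g)$ with $\mathbb P(\mathcal R,\ (\mathbf O,\hat{\mathbf x},\hat\theta,\hat g)\notin\mathcal H)\le1/n$ and the following property. On $\mathcal H$, for every $\theta'\in\mathcal C$, writing $h=\theta-\theta'$ and $\Delta=\big|\|\theta\|^2-\|\theta'\|^2\big|$,*

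$$|\langle g-\beta+A\theta,\theta'\rangle|\le CR\Lambda,\qquad |\langle g-\beta+A\theta,h\rangle|\le C\varepsilon\Lambda,\qquad |B_\theta-A|\le C\Lambda, \tag{8}$$

$$\|\mathbf w\|\le C,\qquad \|\mathbf Mh\|^2\le\|\Omega\|\big(\|h\|^2+C\varepsilon^2\Lambda/\sqrt n\big), \tag{9}$$

$$D_\theta(\mathbf x)\le\exp\big(C(\min\{\ell,\tau^2\}+R^2+1/n)\big), \tag{10}$$

$$\log\frac{p_\theta(\mathbf x)}{p_{\theta'}(\mathbf x)}\le C\Big(\sqrt n\Lambda\Delta+n\Delta^2+\sqrt{n\|\Omega\|}\,\varepsilon\Lambda+n\|\Omega\|\|h\|^2\Big). \tag{11}$$

*Here $\ell$ is the dimension of the face whose relative interior contains $\theta$.*

The proof is in Supplementary Materials B. We can now bound the number of selected variables.

**Theorem III.5.** *For every covariance satisfying (2) and every integer $k\ge1$,*

$$\mathbb P(\mathcal R,\ K\ge k+1)\le\left(\frac{C\varepsilon\sqrt{n\log(npq)}}{k}\right)^{k}+\frac1n .$$

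*Proof.* Put $\vartheta=\sqrt n\,\varepsilon\Lambda$ and fix $\alpha\ge1$. We first find a $\varrho$-net $\mathcal N\subset\mathcal C$ with

$$\alpha^2n\varrho^2\le\alpha\vartheta,\qquad \log|\mathcal N|\le2\alpha\vartheta. \tag{12}$$

If $\alpha\sqrt n\,\varepsilon\le\Lambda$, take one point and $\varrho=\varepsilon$. Otherwise use Maurey's argument [12] with $j=\lceil\alpha\sqrt n\,\varepsilon/\Lambda\rceil$. The average of $j$ independent vertices, drawn with the barycentric coordinates of $\theta$ as probabilities, has mean squared distance at most $\varepsilon^2/j$ from $\theta$. There are at most $m^j$ such averages, which gives (12).

Consider a point of $\mathcal H$, and choose $\theta'\in\mathcal N$ with $\|h\|\le\varrho$. By (10),

$$\alpha^\ell A^\ell D_\theta\le CA_*^\ell,\qquad A_*=C_0\alpha\sqrt n,$$

for a large constant $C_0$. Since $\Delta\le2\|h\|\le 2\min\{\varepsilon,\varrho\}$, (11) gives $p_\theta\le e^{C\alpha\vartheta}p_{\theta'}$.

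To bound $q_\theta$, set

$$\xi_0=g-\beta+B_\theta\theta,\qquad \xi_1=(B_{\theta'}-B_\theta)\theta'+(A_*-B_\theta)h .$$

Then $\xi_0+\xi_1=g-\beta_*+A_*\theta$, where $\beta_*=\beta+(A_*-B_{\theta'})\theta'$ depends only on $(\mathbf O,\mathbf x,\theta')$. The definition of $B_\theta$ and (9) give

$$|B_\theta|\le C\sqrt n,\qquad |B_{\theta'}-B_\theta|\le C\sqrt n\,(\|\mathbf Mh\|+\|h\|)\le C\sqrt n\,\varepsilon .$$

By (8), $|\langle\xi_0,\theta'\rangle|\le C\Lambda$ and $|\langle\xi_0,h\rangle|\le C\varepsilon\Lambda$. Hence $|\langle\xi_0,\xi_1\rangle|\le C\alpha\vartheta$. By (9) and (12), $\|\xi_1\|^2\le C(\vartheta+\alpha^2n\varrho^2)\le C\alpha\vartheta$. Thus (7) gives $q_\theta\le Ce^{C\alpha\vartheta}\varphi(\xi_0+\xi_1)$.

Combining these bounds, on $\mathcal H$ we have

$$\alpha^\ell A^\ell D_\theta\,q_\theta\,p_\theta\le Ce^{C\alpha\vartheta}\sum_{\theta'\in\mathcal N}p_{\theta'}(\mathbf x)\,A_*^\ell\,\varphi(g-\beta_*+A_*\theta).$$

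Apply (5) with $\psi=\alpha^\ell1_{\mathcal H}$ and sum over all faces. By Lemma III.1, each term of the sum over $\mathcal N$ has total integral at most one. With (12), this yields

$$\mathbb E\big[\alpha^{K-1};\ \mathcal R,\ (\mathbf O,\hat{\mathbf x},\hat\theta,\hat g)\in\mathcal H\big]\le Ce^{C\alpha\vartheta}.$$

If $k\ge C\vartheta$, Markov's inequality with $\alpha=k/(C\vartheta)$ gives the result. Otherwise the result is trivial. ∎

The next theorem gives the whole distribution. Let

$$\eta=R\Lambda^2+\sqrt n\,\tau\varepsilon\Lambda+\tau^2(1+n\varepsilon^2)+1/n .$$

**Theorem III.6.** *Assume (2). For every Borel set $U$ of triples $(\mathbf O,\mathbf x,\theta)$, with sections $U_{\mathbf O,\mathbf x}\subset\mathcal C$,*

$$\Big|\mathbb P\big(\mathcal R,\ \hat\theta\in U_{\mathbf O,\hat{\mathbf x}}\big)-\mathbb E\big[Q_{A,\beta}(U_{\mathbf O,\hat{\mathbf x}});\ \mathcal R\big]\Big|\le C\eta+\mathbb P(\mathcal R^c).$$

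*Proof.* We may assume $\eta\le1$. Let $\theta'$ be the point of $\mathcal C$ nearest the origin. Consider a point of $\mathcal H$ with $\theta\in F^\circ$ and $g\in N_F$. Then $\langle g,h\rangle\ge0$, so (8) and (9) give

$$A\langle\theta,h\rangle\le C\varepsilon\Lambda+\langle\beta,h\rangle\le C(\varepsilon\Lambda+\sqrt n\,\tau\varepsilon).$$

Since $\Delta=\|\theta\|^2-\|\theta'\|^2\le2\langle\theta,h\rangle$, the same bound holds for $\sqrt n\,\Delta$. Now (11), with $\varepsilon\le2R$ and $\|\Omega\|\le\tau^2$, gives $p_\theta\le e^{C\eta}p_{\theta'}$.

By (10), $D_\theta\le e^{C\eta}$. By (7) and (8),

$$q_\theta\le e^{CR^2+|B_\theta-A|\,|\langle g-\beta+A\theta,\theta\rangle|}\,\varphi(g-\beta+A\theta)\le e^{C\eta}\varphi(g-\beta+A\theta).$$

Let $P_1$ be the law of $(\mathbf O,\hat{\mathbf x},\hat\theta)$, restricted to $\mathcal R$ and to the event of Lemma III.4. Define

$$P_2(d\mathbf O,d\mathbf x,d\theta)=\mathbb P(d\mathbf O)\,1\{\mathbf x\text{ regular}\}\,p_{\theta'}(\mathbf x)\,d\mathbf x\;Q_{A,\beta}(d\theta).$$

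Lemmas III.1 and III.3 and the three bounds above show that $P_1\le e^{C\eta}P_2$. The mass of $P_2$ is at most one, and that of $P_1$ is at least $\mathbb P(\mathcal R)-1/n$. So the nonnegative measure $e^{C\eta}P_2-P_1$ has mass at most $C\eta+\mathbb P(\mathcal R^c)$.

The function $1_U-Q_{A,\beta}(U_{\mathbf O,\mathbf x})$ is bounded by one in absolute value and integrates to zero under $P_2$. Its integral under $P_1$ is therefore at most $C\eta+\mathbb P(\mathcal R^c)$ in absolute value. The event excluded in Lemma III.4 adds at most $1/n$. ∎

*Remark III.1.* The pair $(\mathbf O,\hat{\mathbf x})$ determines both canonical variables, the group's total weight and all other entries of $\hat u$. The theorem describes the split inside the group conditionally on all of these.

*Remark III.2.* Call the group *homogeneous* if its members have the same covariance with each outside variable. Then $\tau=0$, $\beta=0$ and $\eta=R\log(npq)+1/n$. The rest of the problem affects the split only through the observable number $A$. Homogeneity is not required in the theorem: weak dependence between the contrasts and the outside variables enters through the shift $\beta$.

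## IV. Examples and discussion

### A. Conditions for regularity

Let $n\to\infty$ with $c_1,c_2$ fixed, $\Lambda^2=o(n)$ and $\varepsilon\to0$, and let (2) hold. Suppose the population version of (1) has a maximizer $(u^\circ,v^\circ)$ whose canonical variables $a^\circ,b^\circ$ have unit variance. We require it to be *well separated*: feasible points with value within $o(1)$ of the optimum have canonical variables within $o(1)$ of $\pm(a^\circ,b^\circ)$ in $L^2$. Suppose also that, for $j\in G$,

$$\sum_{i\in G}u_i^\circ\to s_0,\quad \operatorname{Cov}(a^\circ,b^\circ)\to\rho,\quad \operatorname{Cov}(x_j,a^\circ)\to l_a,\quad \operatorname{Cov}(x_j,b^\circ)\to l_b .$$

**Lemma IV.1.** *Assume $s_0>0$, $\rho<1$, $c_1l_a\ne1$ and $\mu_0:=(c_1l_b-\rho)/(c_1l_a-1)>0$. Assume also one of the following.*

*(i) The population L1 constraint binds, that is, $\mu_0<\rho$.*

*(ii) Each member is a common variable plus an error independent of everything else, $\varepsilon\Lambda\to0$, and $x$ contains $2n$ variables whose covariance has eigenvalues bounded away from zero.*

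*Then $\mathbb P(\mathcal R)\to1$ for small enough $\kappa$, and in probability*

$$A/\sqrt n\to A_0:=\frac{\mu_0s_0}{\sqrt{1-2\mu_0\rho+\mu_0^2}} .$$

The proof is in Supplementary Materials C. As an example of (i), take two independent groups whose factors have correlations $0.6$ and $0.3$ with a single response. With unit variances, $c_1=1.2$ and $c_2=1$, the first group has $s_0=l_a\approx0.97$, $\rho\approx0.65$ and $\mu_0\approx0.40$. Case (ii) allows a budget large enough to contain the unconstrained canonical pair, in which case $\mu_0=\rho$.

### B. Two correlation patterns

**Corollary IV.2.** *In the setting of Lemma IV.1, let the group be homogeneous with unit variances. Suppose $m\to\infty$ and $\delta\log^2(npq)\to0$, and put $a=A_0\sqrt{n\delta}$.*

*(a) Suppose all correlations in the group equal $1-\delta$.*

- *If $a\sqrt{2\log m}\to\lambda_0<\infty$, then $K-1$ converges in law to $\operatorname{Poisson}(\lambda_0)$.*
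- *If $a\sqrt{\log m}\to\infty$ and $a/m\to0$, then $K/\big(a\sqrt{2\log(m/a)}\big)\to1$ in probability.*
- *If $a/(m\sqrt{2\log m})\to c$, then $\mathbb P(K=m)\to0$ for $c<1$ and $\mathbb P(K=m)\to1$ for $c>1$.*

*(b) Suppose $\operatorname{Corr}(x_i,x_j)=1-\delta|i-j|/(m-1)$ on $G=\{1,\dots,m\}$, and $n\delta\to\infty$. Then $K/\log\min\{n\delta,m\}\to1$ in probability.*

*Proof.* In both cases $\tau=0$ and $R\le\sqrt\delta$, so $\eta\to0$. By Theorem III.6 it suffices to work under $Q_{A,0}$ with $A\sqrt\delta=(1+o(1))a$. The conclusions are unaffected by this factor, so we write $a=A\sqrt\delta$.

(a) The shape is a regular simplex, and $\pi$ is the projection of $\xi/a$ onto the probability simplex, with $\xi\sim N(0,I_m)$. This is the sparsemax map [13]:

$$\pi_j=(\xi_j-T)_+/a,\qquad \sum_j(\xi_j-T)_+=a .$$

In terms of decreasing order statistics, $K\ge k+1$ exactly when $\sum_{j\le k}j(\xi_{(j)}-\xi_{(j+1)})<a$. For fixed $k$, the variables $j\sqrt{2\log m}\,(\xi_{(j)}-\xi_{(j+1)})$, $j\le k$, converge jointly to independent standard exponentials [14]. This gives the Poisson limit. Taking $k=m-1$, the sum equals $\sum_j(\xi_j-\min_i\xi_i)=(1+o_P(1))\,m\sqrt{2\log m}$, which gives the third statement.

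For the second statement, let $t$ solve $m\,\mathbb E(\xi_1-t)_+=a$. Gaussian tail estimates give $t\sim\sqrt{2\log(m/a)}$ and $m(1-\Phi(t))\sim at\to\infty$. Fix $\gamma>0$ and put $t_\pm=t\pm\gamma/t$. The sum $\sum_j(\xi_j-t_\pm)_+$ has mean $(1+o(1))ae^{\mp\gamma}$ and variance $O(a/t)=o(a^2)$. Thus $t_-<T<t_+$ with probability tending to one. The numbers of coordinates above $t_\pm$ are $(1+o_P(1))\,at\,e^{\mp\gamma}$. Let $\gamma\to0$.

(b) Put $N=m-1$ and $b=\sqrt{\delta/(2N)}$. We may take the first $j-1$ coordinates of $e_j$ to be $b$ and the others to be $-b$. Then

$$\mathcal C=\{b\ge\theta_1\ge\dots\ge\theta_N\ge-b\}.$$

The projection onto this set is the decreasing isotonic regression, clipped to $[-b,b]$. So $K-1$ is the number of segments with slope in $(-Ab,Ab)$ in the concave majorant of the random walk with steps $\xi_i$.

For a walk with independent, identically distributed continuous steps, the unordered segment lengths are distributed as the cycle lengths of a uniform permutation of $N$ elements. Given these lengths, the segment increments are independent, each distributed as a sum of that many steps [15]. A segment of length $i$ therefore has slope $N(0,1/i)$. The expected number of cycles of length $i$ is $1/i$, so

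$$\mathbb E(K-1)=\sum_{i=1}^N\frac{2\Phi\big(a\sqrt{i/(2N)}\big)-1}{i}=\log\min\{a^2,N\}+O(1).$$

The last step follows by splitting the sum at $i=N/a^2$. The expected number of ordered pairs of distinct cycles of lengths $i,j$ is at most $1/(ij)$. Hence $\operatorname{Var}K\le\mathbb E(K-1)$, and Chebyshev's inequality completes the proof. ∎

### C. Discussion

Part (a) attains the order in Theorem III.5 whenever $\log(m/a)$ is comparable to $\log(npq)$. It also shows that, for large equicorrelated groups, the number of representatives stays bounded only when $n\delta\log m=O(1)$.

Part (b) is a simple model of neighboring genetic markers. There only logarithmically many members are selected, even when $n\delta$ is much larger than $m^2$. This agrees qualitatively with the small number of markers per gene reported in [4].

The theorems concern regular global maximizers, Gaussian data and deterministic $(c_1,c_2)$. They do not cover other stationary points of alternating optimization, or columns rescaled by their sample norms.

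## V. Conclusion

From a relevant group with correlations at least $1-\delta$, a regular solution of the standard SCCA model selects $1+O_P(\sqrt{n\delta\log(npq)})$ variables. For highly correlated groups whose contrasts are weakly linked to the other variables, the weights follow an explicit Gaussian projection law. In a homogeneous group this law depends on the rest of the fit through a single number. The selected members of such a group should therefore be read as representatives of the group, rather than as evidence for individual variables.

## Supplementary materials

### A. Proof of Lemma III.2

(i) For small $|t|$, give the column $\mathbf x+\mathbf h$ the weight $s'=(1-t)s+tc_1>0$, and multiply all other $X$ weights by $1-t$. The L1 constraint still holds. The new canonical variable is

$$\mathbf a'=\mathbf a+t\mathbf d+s'\mathbf h .$$

By (4) and the implicit function theorem, $\|\mathbf a'\|=1$ for some $t=-s\langle\mathbf a,\mathbf h\rangle/\langle\mathbf d,\mathbf a\rangle+O(\|\mathbf h\|^2)$, with uniform constants. Then $\mathbf a'-\mathbf a=s\mathbf L\mathbf h+O(\|\mathbf h\|^2)$ and $s'=s+O(\|\mathbf h\|)$. Using $\mathbf b=\mathbf r+\mu\mathbf a$, $\langle\mathbf d,\mathbf r\rangle=0$ and $\|\mathbf a'\|=\|\mathbf a\|=1$, we obtain

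$$\langle\mathbf a'-\mathbf a,\mathbf b\rangle=s'\langle\mathbf r,\mathbf h\rangle-\tfrac12\mu\|\mathbf a'-\mathbf a\|^2 .$$

This proves (i).

(ii) The value $V$ of (1) is the maximum of $\langle\mathbf Xu,\mathbf b\rangle/\max\{1,\|\mathbf Xu\|\}$ over $\|u\|_1\le c_1$ and feasible $\mathbf b$. It is Lipschitz in $\mathbf X$. By Rademacher's theorem it is almost surely differentiable in $\mathbf X$. It is also almost surely positive.

Take any maximizer $(u,\mathbf b)$. A perturbation of $\mathbf X$ that preserves $\mathbf Xu$ cannot decrease $V$, so $\nabla V=\mathbf ku^{\rm T}$ for some $\mathbf k\in\mathbb R^n$. Perturbing $\mathbf Xu$ in directions orthogonal to itself shows that $\mathbf k-\mathbf b$ is parallel to $\mathbf Xu$.

At a regular maximizer, $\mathbf b$ is not parallel to $\mathbf a$, because $\mathbf r\ne0$. Thus $\nabla V\neq0$, and every maximizing $u$ is a multiple of $\hat u$. Feasibility and optimality force $u=\pm\hat u$. Once the sign is fixed, the gradient determines the component of $\mathbf b$ orthogonal to $\mathbf a$, and $V$ determines the remaining component. This proves uniqueness.

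Every pooled solution at $\mathbf x_\theta$ gives a feasible point of (1). So $f(\mathbf x_\theta)\le V$, with equality at $\hat\theta$, where uniqueness identifies the pooled solution. By (i), $f(\mathbf x_\theta)\to V$ as $\theta\to\hat\theta$. Compactness and uniqueness then give the stated continuity.

The strict inequalities in (4) persist near $\hat\theta$. If $\|\mathbf a\|<1$ at a nearby point, then $\mathbf a+t\mathbf d$ is feasible for small $t$ of either sign, so $\langle\mathbf d,\mathbf b\rangle=0$. This is impossible near $\hat\theta$, where $|\langle\mathbf d,\mathbf b\rangle|>\kappa^2$.

Finally, (i) and the maximality of $\hat\theta$ give $\langle\hat g,\theta-\hat\theta\rangle\le0$ for all $\theta\in\mathcal C$. Hence $\hat g\in N_F$. ∎

### B. Proof of Lemma III.4

*Conditional laws.* Given $\mathbf O$, the vector $\mathbf w=\mathbf z^\perp+\mathbf Z^\perp\theta$ is $N(0,\sigma_\theta^2\mathbf I/n)$. Given also $\mathbf w$, the matrix $\mathbf Z$ has mean $\mathbf M+\mathbf w\theta^{\rm T}/\sigma_\theta^2$ and independent rows of covariance $(I-\theta\theta^{\rm T}/\sigma_\theta^2)/n$. Therefore

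$$g\sim N\big(\beta-B_\theta\theta,\ I-\theta\theta^{\rm T}/\sigma_\theta^2\big).$$

This covariance is at most $I$ and has determinant $\nu^2/\sigma_\theta^2$, which proves (7).

*Concentration.* Put $t=\Lambda/\sqrt n$ and consider two lists of Gaussian variables, with $i,j\in G$:

- the coordinates of $o$, the variables $\mathbb E[x_j\mid o]$, and $\langle e_i-e_j,\mathbb E[\zeta\mid o]\rangle$;
- the variables $z^\perp$, $\langle e_j,\zeta^\perp\rangle$ and $\langle e_i-e_j,\zeta^\perp\rangle$.

The two lists are independent. By Bernstein's inequality and a union bound, the following holds with probability at least $1-1/(2n)$. Each sample inner product among these variables differs from its mean by at most $Ct$ times the product of the standard deviations.

For a face of dimension $\ell\ge1$, $\|\mathbf MJ\|_F^2$ is stochastically at most $\|\Omega\|\chi^2_{n\ell}/n$. It exceeds $C\ell$ with probability at most $e^{-5n\ell}$, and there are at most $m^{\ell+1}\le e^{2n\ell}$ such faces. Also, $\|\mathbf M\|_F^2$ is $\tau^2$ times a convex combination of $\chi_n^2/n$ variables. So with probability at least $1-1/(2n)$, for all faces,

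$$\|\mathbf MJ\|_F^2\le C\min\{\ell,\tau^2\}. \tag{13}$$

At a regular solution,

$$\mathbf r=\big[\mathbf Y\hat v-\mu\mathbf X_{-G}\hat u_{-G}-\mu s(\bar{\mathbf z}+\mathbf M\theta)\big]-\mu s\,\mathbf w .$$

The bracket is a combination of columns from the first list with bounded L1 norm. The point $\theta'$ is a convex combination of the $e_j$, and $h$ is a convex combination of the $e_i-e_j$. On the concentration event, it follows that

$$\langle\mathbf Z^\perp\theta',\mathbf r\rangle=-\mu s\langle\theta',\theta\rangle+O(Rt),\qquad \langle\mathbf Z^\perp h,\mathbf r\rangle=-\mu s\langle h,\theta\rangle+O(\varepsilon t),$$

and $\langle\mathbf w,\mathbf r\rangle=-\mu s\sigma_\theta^2+O(t)$. Multiplying by $\sqrt n/\|\mathbf r\|$ gives (8). The same event gives (9) and

$$\big|\|\mathbf w\|^2-\sigma_\theta^2\big|\le Ct,\qquad |\langle\mathbf w,\mathbf Mh\rangle|\le C\|\Omega\|^{1/2}\varepsilon t. \tag{14}$$

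Define $\mathcal H$ by the regularity of $\mathbf x$ together with (8), (9), (13) and (14). It remains to deduce (10) and (11) on this set.

*The determinant.* It does not depend on the choice of $J$, so take all columns of $J$ but the first orthogonal to $\theta$. The columns of $\mathbf ZJ$ are then conditionally independent, with covariances at most $\mathbf I/n$. Their means $\mathbf m_i$ satisfy $\sum_i\|\mathbf m_i\|^2\le C(\min\{\ell,\tau^2\}+R^2)$.

The matrix $\mathbf L$ is the identity on $\mathbf a^\perp$. So $\mathbf{LP}$ has at most one singular value above one, and that value is at most $\|\mathbf L\|\le C$.

The Gram determinant is the product of the squared distances from each column of $\mathbf{LPZ}J$ to the span of its predecessors. It vanishes if the columns are linearly dependent. Given $i-1<n$ linearly independent predecessors, the $i$-th factor has conditional mean at most

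$$\|\mathbf L\|^2\|\mathbf m_i\|^2+\frac{n-i+\|\mathbf L\|^2}{n}.$$

The product of these bounds is at most $\exp\big(\|\mathbf L\|^2\sum_i\|\mathbf m_i\|^2+\|\mathbf L\|^4/n\big)$. This proves (10).

*The density ratio.* Put $\omega=\sigma_\theta^2/\sigma_{\theta'}^2-1$. Then $|\omega|\le C\Delta$ and $1+\omega\ge\kappa^2$. Direct calculation gives

$$\log\frac{p_\theta(\mathbf x)}{p_{\theta'}(\mathbf x)}=\frac n2\Big(\omega\frac{\|\mathbf w\|^2}{\sigma_\theta^2}-\log(1+\omega)\Big)+\frac{n}{2\sigma_{\theta'}^2}\big(2\langle\mathbf w,\mathbf Mh\rangle+\|\mathbf Mh\|^2\big).$$

Now (11) follows from $\omega-\log(1+\omega)\le C\omega^2$, (9) and (14). ∎

### C. Proof of Lemma IV.1

Work on the concentration event above. Sample and population quadratic forms differ by $o(1)$, uniformly over the L1 balls. Every sample maximizer, scaled by $1-o(1)$, is thus feasible and nearly optimal for the population problem.

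By separation, after a sign change, the sample inner products of $\mathbf a$ and $\mathbf b$ with themselves, with each other and with the group's columns converge to their population limits. For any coefficient vector $k$,

$$\operatorname{Var}(k^{\rm T}x)\ge\nu^2\Big(\sum_{j\in G}k_j\Big)^2 .$$

Hence $\sum_{j\in G}\hat u_j\to s_0$, and some $i\in G$ has $\hat u_i>0$.

With $\hat v$ fixed, the problem in $u$ is convex and strictly feasible. Let $\mu',\lambda\ge0$ be its multipliers, and put $\mathbf r'=\mathbf b-\mu'\mathbf a$. The KKT conditions give $\mathbf X^{\rm T}\mathbf r'\in\lambda\,\partial\|\hat u\|_1$ and $\langle\mathbf a,\mathbf r'\rangle=c_1\lambda$. In particular, $\langle c_1\mathbf x_i-\mathbf a,\mathbf r'\rangle=0$, so $\mu'\to\mu_0>0$. Complementary slackness gives $\|\mathbf a\|=1$. Therefore

$$c_1\lambda\to\rho-\mu_0,\qquad \|\mathbf r'\|^2\to1-2\mu_0\rho+\mu_0^2>0 .$$

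Suppose $\hat u_j<0$ for some $j\in G$. Then $2\lambda=\langle\mathbf x_i-\mathbf x_j,\mathbf r'\rangle$. In case (i), the right side is $O(\varepsilon)$ while $\lambda$ has a positive limit, a contradiction.

In case (ii), let $\delta_i,\delta_j$ be the error variances. Concentration gives

$$2\lambda=-\mu'(\delta_i\hat u_i-\delta_j\hat u_j)+O(\varepsilon\Lambda/\sqrt n)\le o(n^{-1/2}).$$

The smallest singular value of an $n\times2n$ matrix of independent $N(0,1/n)$ entries is at least $\sqrt2-1-o_P(1)$ [16]. Applied to the $2n$ well-conditioned variables, this gives $\lambda\ge\|\mathbf X^{\rm T}\mathbf r'\|_\infty\ge c/\sqrt n$ for some $c>0$, again a contradiction.

Thus $\hat u_G\ge0$ with probability tending to one. Then $\langle\mathbf d,\mathbf r'\rangle=0$, so $\mu=\mu'$ and $\mathbf r=\mathbf r'$. The limits above give (4) and the limit of $A/\sqrt n$. ∎
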